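# On the Dimension Dependence of Adversarial Generalization in Quantum Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Georgiou, Thomas, Jose and Simeone showed that an adversary adds to the Rademacher complexity of a quantum classifier a term of order at most $D/\sqrt m$, where $D$ is the Hilbert space dimension and $m$ the sample size. This work reduces the factor $D$. For quantum attacks on states of rank $k$, it can be replaced by $\sqrt{kD}\log^2(eD/k)$. For pure states under trace-norm or operator-norm attacks, with observables bounded in the $r$-Schatten norm, the factor is of order $D^{\max\{0,1/2-1/r\}}$, up to one logarithm at $r=2$, and we give matching lower bounds. For bounded observables, the sufficient sample size thus drops from order $D^2$ to order $D$, which is also the order without an adversary. For classical attacks on pure-state embeddings, the worst-case factor is $D^{\max\{1/2,1-1/r\}}$, again up to logarithms at $r=2$.

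## I. Introduction

**Context and Motivation:** A small, deliberately chosen perturbation can change the prediction of a quantum classifier. Adversarial training counters this by minimizing the worst loss over the admissible perturbations of each training point. The resulting robustness is useful only if it carries over to unseen data. This is controlled by the *adversarial Rademacher complexity* (ARC), which plays the role that the Rademacher complexity (RC) has in ordinary training.

**Quantum Classifiers and Quantum Embeddings:** An input $\mathbf x$ is mapped to a $D$-dimensional state $\rho(\mathbf x)$ and classified by the sign of $\mathrm{Tr}(A\rho(\mathbf x))$. The observable $A$ has $r$-Schatten norm at most $b$. The main theorem of Georgiou et al. [1, Theorem 3] states that
$$
\mathrm{ARC}\le \mathrm{RC}+\mathcal O\!\left(\frac{b\,\eta\,D}{\sqrt m}\right),\tag{1}
$$
where $\eta$ is the largest displacement of a state that the adversary can cause, measured in the dual Schatten norm. The RC itself never exceeds $b\sqrt{D/m}$. Since $D$ is exponential in the number of qubits, the second term of (1) dominates unless the attack is exponentially weak.

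**Research Questions:** We address three questions.

- Is the linear dependence on $D$ in (1) necessary?
- What is the correct dependence for pure states, such as those produced by amplitude and rotation embeddings?
- Does the answer differ between attacks on $\mathbf x$ and attacks on $\rho(\mathbf x)$?

**Technical Challenges:** The proof of (1) covers the set of observables, which has $D^2$ real parameters. This can be avoided when all eigenvalues of $\rho(\mathbf x)$ are at least the attack budget $\epsilon$, because every state then admits the same perturbations [1, Theorem 4], [2]. That assumption forces $\epsilon\le1/D$ and excludes pure states. Without it, positivity of the perturbed state is an active constraint, and the adversary solves a different convex program at each training point.

**Main Contributions:** We prove two-sided bounds $|\mathrm{ARC}-\mathrm{RC}|\le b\,\mathcal S/\sqrt m$, summarized in Table I.

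- For quantum attacks, we replace $D$ in (1) by $\sqrt{kD}\log^2(eD/k)$, where $k$ bounds the rank of the training states. Up to a constant, this is never worse than (1).
- For pure states under trace-norm or operator-norm attacks, we reduce the adversary's problem to a scalar one and obtain the optimal order of $\mathcal S$.
- For classical attacks on pure-state embeddings, we determine the worst-case order of $\mathcal S$. It is larger by a factor $\sqrt D$.

| Attack | Setting | $\mathcal S$ from (1) | Upper bound here | Lower bound here |
|---|---|---|---|---|
| Quantum | rank $k$, all $p,r$ | $\eta D$ | $\eta\sqrt{kD}\log^2(eD/k)$ | – |
| Quantum | any rank, $\frac1p+\frac1r>1$ | $\epsilon D$ | $\epsilon D^{\max\{1/2,\,2-1/p-1/r\}}\log^2D$ | – |
| Quantum | pure, all $p$, $r=\infty$ | $\epsilon D$ | $\epsilon\sqrt D\log^2D$ | $\epsilon\sqrt D$ |
| Quantum | pure, $p\in\{1,\infty\}$ | $\epsilon D$ | $\epsilon D^{\max\{0,\,1/2-1/r\}}$ | same |
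| Classical | pure, all $p$ | $\eta D$ | $\eta D^{\max\{1/2,\,1-1/r\}}$ | same |

*Table I. Order of $\mathcal S$ for attacks of budget $\epsilon\le1/8$ in the $p$-norm. The last two upper bounds carry logarithmic factors at $r=2$.*

**Related Works:** The closest works are [1] and its predecessor [2], which asked for tighter bounds without the eigenvalue assumption. We know of no later improvement of (1). In the absence of an adversary, the scale $\sqrt{D/m}$ for learning measurements goes back to Cheng, Hsieh and Yeh [3]; see also [4].

For classical models, the ARC was studied in [5–7] for linear predictors and in [8] for deep networks. Reference [9] handles general attacks by covering the perturbation set, which for quantum attacks has dimension of order $D^2$. Semidefinite programs were used in [10] to bound expectation values on states close in fidelity, without reference to generalization.

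## II. Quantum Classifiers and Adversarial Attacks

We adopt the model of [1], writing $D\ge2$ for the dimension denoted there by $d_H$. The observables form the set
$$
\mathcal A_r=\{A=A^\dagger:\ \|A\|_r\le b\},\qquad 1\le r\le\infty ,
$$
and $r'=r/(r-1)$ is the conjugate exponent. A data set consists of pairs $(\mathbf x_i,y_i)\in\mathcal X\times\{\pm1\}$ for $i\le m$. We write $\rho_i=\rho(\mathbf x_i)$.

For $1\le p\le\infty$, a $(p,\epsilon)$-adversary replaces $\rho_i$ by any element of a set $K_i$, defined as follows.

- For a *quantum* attack, $K_i$ consists of the density matrices $\rho'$ with $\|\rho'-\rho_i\|_p\le\epsilon$.
- For a *classical* attack, $K_i=\{\rho(\mathbf x'):\mathbf x'\in\mathcal X,\ \|\mathbf x'-\mathbf x_i\|_p\le\epsilon\}$.

In both cases, $\eta$ is the supremum of $\|\rho'-\rho(\mathbf x)\|_{r'}$ over all inputs and their admissible perturbations.

Throughout, $c$ and $C$ denote positive absolute constants, with subscripts indicating any dependence on parameters. A scalar added to an operator stands for that multiple of the identity.

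## III. Generalization Error: Preliminaries

For $T\subset\mathbb R^m$, let $\mathcal R(T)=\frac1m\mathbb E_{\boldsymbol\sigma}\sup_{t\in T}\sum_i\sigma_it_i$, where the $\sigma_i$ are independent uniform signs. Define the clean margin, the adversarial margin and their difference by
$$
f_i(A)=y_i\mathrm{Tr}(A\rho_i),\qquad h_i(A)=\inf_{\rho'\in K_i}y_i\mathrm{Tr}(A\rho'),\qquad g_i=h_i-f_i .
$$
As $A$ ranges over $\mathcal A_r$, these give three subsets of $\mathbb R^m$. Their complexities are the RC, the ARC and the *excess complexity* $\mathcal E$, respectively. Subadditivity of the supremum and symmetry of the signs give
$$
|\mathrm{ARC}-\mathrm{RC}|\le\mathcal E .\tag{2}
$$
The Cauchy–Schwarz inequality gives
$$
\mathrm{RC}\le b\,D^{\max\{0,1/2-1/r\}}/\sqrt m .\tag{3}
$$

Suppose the loss is a non-increasing, $L$-Lipschitz function of the margin with values in $[0,B]$. For i.i.d. data, with probability at least $1-\delta$, the adversarial generalization error of every $A\in\mathcal A_r$ is at most [1, Sections III–IV]
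$$
2L\cdot\mathrm{ARC}+3B\sqrt{\log(2/\delta)/(2m)} .
$$
It therefore suffices to bound $\mathcal E$.

## IV. Adversarial Rademacher Complexity Bounds

### A. Quantum Attacks on Arbitrary Embeddings

**Theorem 1.** *Let $p,r\in[1,\infty]$ and $\epsilon>0$, and suppose that every $\rho_i$ has rank at most $k\le D$. Under a $(p,\epsilon)$-quantum attack,*
$$
\mathcal E\le\frac{Cb}{\sqrt m}\min\Big\{\eta\sqrt{kD}\,\log^2\frac{eD}{k},\ \ \epsilon\sqrt D\,\max\{1,k^{3/2-1/p-1/r}\}\log^2(eD)\Big\}.
$$

*Proof.* See Appendix C. ∎

Since $\sqrt{kD}\log^2(eD/k)\le CD$, the first bound implies (1) for quantum attacks. For pure states it saves a factor $\sqrt D$, up to logarithms. The second bound saves a power of $D$ even at full rank, provided $1/p+1/r>1$.

### B. Sharp Bounds for Pure-State Embeddings

If $\rho$ is pure, then $\tau=\rho'-\rho$ is traceless and has at most one negative eigenvalue. Hence $\|\tau\|_1=2\|\tau\|_\infty=-2\lambda_{\min}(\tau)$. The $(1,2s)$-attack and the $(\infty,s)$-attack therefore coincide, and both are described by the constraint $\rho'\succeq\rho-s$. After shifting the observable by its least eigenvalue, the adversarial margin takes the following form.

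**Proposition 1.** *Let $\rho=|\psi\rangle\langle\psi|$, let $0<s<1$, and let $H$ be Hermitian with $\lambda_{\min}(H)=0$. Minimizing over density matrices,*
$$
\min_{\rho'\succeq\rho-s}\mathrm{Tr}(H\rho')=\sup_{t>0}\ \min\Big\{st,\ \frac{1-s^2}{\langle\psi|(H+t)^{-1}|\psi\rangle}-t\Big\}.
$$

This formula leads to a bound that is $\epsilon$ times the right side of (3), up to a constant when $r\ne2$.

**Theorem 2.** *Suppose that every $\rho_i$ is pure. Under a $(p,\epsilon)$-quantum attack with $p\in\{1,\infty\}$ and $\epsilon\le1/8$,*
$$
\mathcal E\le\frac{b\,\epsilon}{\sqrt m}\times
\begin{cases}
C_r,&1\le r<2,\\
C\log(e\min\{D,m\}),&r=2,\\
C_r\,D^{1/2-1/r},&2<r\le\infty .
\end{cases}
$$

*Proof.* Both statements are proved in Appendix D. ∎

For $r\le2$, the dimension can be removed entirely. The case $r=\infty$ includes Pauli measurements preceded by an arbitrary circuit. There, at fixed budget and accuracy, order $2^n$ samples suffice on $n$ qubits, whereas (1) requires order $4^n$.

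**Theorem 3.** *Fix a $(p,\epsilon)$-quantum attack with $p\in[1,\infty]$ and $0<\epsilon\le1/8$. In each case below there is a data set of $m$ pure states satisfying the stated inequality.*

*(a) For $2<r\le\infty$, $D\ge D_0(p,r,\epsilon)$ and some $m\in[D/2,2D]$:* $\ \mathrm{ARC}-\mathrm{RC}\ge c_p\,b\epsilon D^{1/2-1/r}/\sqrt m$.

*(b) For $1\le r\le2$ and every $m$:* $\ \mathrm{RC}-\mathrm{ARC}\ge c\,b\epsilon/\sqrt m$.

*(c) For $r=\infty$, $D\ge8$ and every multiple $m$ of $D$:* $\ \mathrm{RC}-\mathrm{ARC}\ge c\,b\epsilon\sqrt{D/m}$.

*Proof.* See Appendix E. ∎

By (2), the coefficient of $1/\sqrt m$ in Theorem 2 is optimal for $r\ne2$. For $r>2$, part (a) shows that it is optimal even for one-sided bounds of the form (1). Theorem 1 is optimal up to logarithms for pure states, $r=\infty$ and every $p$. Parts (b) and (c) also show that the inequality $\mathrm{ARC}\ge\mathrm{RC}$, proved in [1, Theorem 4] for noisy embeddings, does not extend to pure states.

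### C. Classical Attacks

**Theorem 4.** *For a pure-state embedding under a $(p,\epsilon)$-classical attack,*
$$
\mathcal E\le C_r\,b\,\eta\,D^{\max\{1/2,\,1-1/r\}}/\sqrt m ,
$$
*where $C_r$ is replaced by $C\log^2(eD)$ when $r=2$. Conversely, let $0<\theta\le\pi/4$ and $D\ge D_0(\theta)$. There are a pure-state embedding of a finite input space, with $\sin\theta\le\eta\le4\sin\theta$, and a data set such that*
$$
\mathrm{ARC}-\mathrm{RC}\ge c\,b\,\eta\,D^{\max\{1/2,\,1-1/r\}}/\sqrt m .
$$

*Proof.* See Appendix F. ∎

Thus, for classical attacks on pure-state embeddings, (1) is tight in the worst case when $r=\infty$ and loses a power of $D$ for every finite $r$.

*Remark 1:* We do not use the estimates for rotation embeddings in [1, Proposition 1], which decay with the input dimension. For single-layer angle embedding, moving one coordinate by $\epsilon$ already gives $\eta\ge|\sin\epsilon|$ in every dimension, so that decay cannot hold.

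## V. Sketch of Proof of Theorem 1

A unitary that fixes the support of $\rho_i$ pointwise preserves $K_i$. Conjugating $A$ by such a unitary therefore leaves $g_i(A)$ unchanged. A cover need only approximate $A$ up to these conjugations, and the unitary may differ from one training point to the next. The following lemma quantifies the saving. Covering numbers in $\mathbb R^m$ refer to the norm $(\frac1m\sum_it_i^2)^{1/2}$.

**Lemma 1.** *Let $V_1,\dots,V_m$ be $D\times k$ isometries. Let $F_1,\dots,F_m$ be real functions of a Hermitian matrix that are $1$-Lipschitz in operator norm. Suppose that $F_i(UAU^\dagger)=F_i(A)$ for every unitary $U$ with $UV_i=V_i$. Then*
$$
\log\mathcal N\big(\{(F_i(A))_{i\le m}:\|A\|_\infty\le1\},u\big)\le \Psi_k(u),
$$
*where $\Psi_k$ depends only on $k$ and $D$, and $\int_0^\infty\sqrt{\Psi_k(u)}\,du\le C\sqrt{kD}\log^2(eD/k)$.*

The proof, in Appendix B, splits the spectrum of $A$ into dyadic intervals. For each interval, we record the lengths of vectors in the range of $V_i$ after spectral projection. We show that these data determine $A$ up to an admissible conjugation. To reach accuracy $\delta$, relative precision $\delta2^{3j/4}$ suffices at level $j$.

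A Gaussian sketch with about $k\delta^{-2}2^{-3j/2}$ rows records one interval at that precision for most training points. Summing over intervals gives about $kD/\delta^2$ parameters instead of $D^2$. For general $r$, the $k$ largest eigenvalues are covered separately. Random projections are a familiar tool for margin bounds [11]; the additional step here is the reconstruction of the unitary in Lemma 3.

*Remark 2:* Lemma 1 uses only symmetry. It also applies to rank-$k$ states followed by global depolarizing noise of any strength. For these full-rank states, the first bound of Theorem 1 remains valid when $r=\infty$.

## VI. Conclusion and Future Works

Under quantum attacks, the factor $D$ in (1) can be replaced by the geometric mean of dimension and rank, up to logarithms. For pure states and $p\in\{1,\infty\}$, the optimal power of $D$ is now known for every Schatten class of observables.

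Some cases remain open. For pure states with $1<p<\infty$ and $r<\infty$, our bounds leave the exponent of $D$ between $\max\{0,1/2-1/r\}$ and $1/2$. We do not know whether the dependence on $k$ in Theorem 1 is optimal. In particular, we obtain no improvement for arbitrary full-rank states when $1/p+1/r\le1$. The logarithms at $r=2$ may also be removable.

## Appendix A: Preliminary Results

By homogeneity, we take $b=1$ in all proofs. An unmarked matrix norm is the operator norm. We use the following standard facts; (P1)–(P3) can be found in [12].

**(P1)** Dudley's bound: $\mathcal R(T)\le Cm^{-1/2}\int_0^\infty\sqrt{\log\mathcal N(T,u)}\,du$.

**(P2)** For $u\le R$, a ball of radius $R$ in a real $n$-dimensional normed space has a $u$-net of size at most $(3R/u)^n$. The centers of any net can be moved into the covered set by doubling the radius.

**(P3)** Let $G$ have $n$ rows and independent $N(0,1/n)$ entries, and fix a real $d$-dimensional subspace. With probability at least $1-2e^{-t^2/2}$, every unit vector $z$ in the subspace satisfies $|\|Gz\|-1|\le(\sqrt d+t)/\sqrt n$.

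**(P4)** Vector contraction [13]: let $\Phi_i$ take values in $\ell_2$, and suppose $|F_i(A)-F_i(A')|\le\|\Phi_i(A)-\Phi_i(A')\|_2$ on a countable index set. Then
$$
\mathbb E\sup_A\sum_i\sigma_iF_i(A)\le\sqrt2\,\mathbb E\sup_A\sum_{i,\nu}\sigma_{i\nu}\Phi_{i,\nu}(A).
$$
Our maps are continuous, so countability is no restriction.

**(P5)** Scalar contraction [14, Theorem 4.12]: $\mathbb E\sup_{t\in T}(\sum_i\sigma_i|t_i|)^2\le4\,\mathbb E\sup_{t\in T}(\sum_i\sigma_it_i)^2$.

The next lemma uses the dyadic splitting known from the entropy estimates for Schatten classes in [15].

**Lemma 2.** *Let $\mathcal T_k=\{A\in\mathcal A_r:\operatorname{rank}A\le k\}$, let $q\in[1,\infty]$, and set $\gamma=\frac12+\frac1q-\frac1r$. Then*
$$
\int_0^\infty\sqrt{\log\mathcal N(\mathcal T_k,\|\cdot\|_q,u)}\,du\le C\sqrt D\,\Big(\sum_{j=0}^{\lfloor\log_2k\rfloor}2^{j\gamma/2}\Big)^2 .
$$

*Proof.* A contraction of rank at most $n$ equals $XY^\dagger$ for two $D\times n$ contractions. By (P2), for $u<1$ these matrices have an operator-norm $u$-net of log-size at most $CnD\log(C/u)$, consisting of matrices of rank at most $n$. The $q$-norm of a difference of two such matrices is at most $(2n)^{1/q}$ times its operator norm.

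Order the eigenvalues of $A\in\mathcal T_k$ by decreasing modulus. The block with indices in $[2^j,2^{j+1})$ has rank at most $2^j$ and operator norm at most $2^{-j/r}$. The set of such blocks therefore has entropy integral $\mathcal J_j\le C\sqrt D\,2^{j\gamma}$ in the $q$-norm. Cover block $j$ at radius $w_ju$, where $w_j\propto2^{j\gamma/2}$ and $\sum_jw_j=1$. The total integral is at most $\sum_j\mathcal J_j/w_j$, which gives the claim. ∎

## Appendix B: Proof of Lemma 1

Let $\delta=2^{-J}$ with $J\ge16$, and put $\theta_j=\delta2^{3j/4}\le1/16$ for $0\le j\le J$. Put $\xi=\delta^9$. The *level-$j$ intervals* form the dyadic partition of $[-1,1]$ into $2^j$ intervals. For Hermitian contractions $A$ and $A'$, let $\Pi_I$ and $\Pi'_I$ be their spectral projectors on an interval $I$.

**Lemma 3.** *Let $V$ be a $D\times k$ isometry. Suppose that for every $j\le J$ and every level-$j$ interval $I$, the projectors $\Pi_I$ and $\Pi'_I$ have equal rank and*
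$$
\big|\|\Pi'_IVv\|-\|\Pi_IVv\|\big|\le\theta_j\|\Pi_IVv\|+\xi\|v\|\qquad\text{for all }v\in\mathbb C^k.\tag{B1}
$$
*Then there is a unitary $U$ with $UV=V$ and $\|UAU^\dagger-A'\|\le C\delta$.*

*Proof.* Call $\|T^\dagger T-1\|$ the *distortion* of a linear map $T$.

***Step 1: Correcting a map off a subspace.*** Let $T$ map between spaces of equal dimension with distortion at most $\theta\le1/2$, and let $P$ be a projector. We claim that there is a map $\tilde T$ with
$$
\tilde TP=TP,\qquad\|\tilde T-T\|\le4\theta,\qquad\tilde T^\dagger\tilde T-1=P(T^\dagger T-1)P.\tag{B2}
$$
Let $Q$ project onto the range of $TP$. For a unit vector $z\in\ker P$ and $x\in\operatorname{ran}P$, we have $|\langle Tx,Tz\rangle|\le\theta\|x\|\le\sqrt2\,\theta\|Tx\|$. Hence $\|QTz\|\le\sqrt2\,\theta$. The singular values of $(1-Q)T:\ker P\to\ker Q$ thus lie within $(1+\sqrt2)\theta$ of $1$. Define $\tilde T$ on $\ker P$ as a unitary polar factor of this map, and let $\tilde T=T$ on $\operatorname{ran}P$. Then (B2) holds, since $1+2\sqrt2\le4$.

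We now construct, for each level-$j$ interval, a map $T_I:\operatorname{ran}\Pi_I\to\operatorname{ran}\Pi'_I$ of distortion at most $5\theta_j$ such that
$$
\|T_I\Pi_IV-\Pi'_IV\|\le\zeta_j:=2^{7(J-j)}\cdot4\xi/\delta .
$$
For the interval under consideration, write $X=\Pi_IV$ and $X'=\Pi'_IV$.

***Step 2: The finest level.*** Let $\mathcal K$ be spanned by the right singular vectors of $X$ with singular value at least $\xi/\theta_J$. For $v\in\mathcal K$, (B1) gives $|\|X'v\|-\|Xv\||\le2\theta_J\|Xv\|$. So $Xv\mapsto X'v$ is a bijection $X\mathcal K\to X'\mathcal K$ of distortion at most $5\theta_J$. The orthogonal complements in $\operatorname{ran}\Pi_I$ and $\operatorname{ran}\Pi'_I$ have equal dimension. Extend the bijection by an isometry between them to obtain $T_I$.

The map $T_IX-X'$ vanishes on $\mathcal K$. For a unit vector $v\perp\mathcal K$, both $\|T_IXv\|$ and $\|X'v\|$ are at most $2\xi/\theta_J$. The error is therefore at most $\zeta_J$.

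***Step 3: From level $j$ to level $j-1$.*** Let $I$ have children $I_0,I_1$, and put $T=T_{I_0}\oplus T_{I_1}$. This map has distortion at most $5\theta_j$, and $\|TX-X'\|\le2\zeta_j$. By (B1) and $\xi\le\zeta_j$,
$$
\big|\|TXv\|-\|Xv\|\big|\le\theta_{j-1}\|Xv\|+3\zeta_j\|v\| .
$$
Let $P$ project onto the span of the left singular vectors of $X$ with singular value at least $3\zeta_j/\theta_{j-1}$. On $\operatorname{ran}P$, the map $T$ changes lengths by a relative amount at most $2\theta_{j-1}$. Hence $\|P(T^\dagger T-1)P\|\le5\theta_{j-1}$.

Take $T_I=\tilde T$ from (B2). It has the required distortion, and $\|T_I-T\|\le20\theta_j$. Since $(T_I-T)X=(T_I-T)(1-P)X$,
$$
\|T_IX-X'\|\le2\zeta_j+20\theta_j\cdot3\zeta_j/\theta_{j-1}\le2^7\zeta_j=\zeta_{j-1}.
$$

***Step 4: Summing the errors.*** Let $T^{(j)}$ be the direct sum of the level-$j$ maps. Suppose an operator $S$ maps $\operatorname{ran}\Pi_I$ into $\operatorname{ran}\Pi'_I$ for all level-$j$ intervals. Subtracting the midpoint of $I$ on each block shows that $\|SA-A'S\|\le2^{1-j}\|S\|$. Apply this to $T^{(J)}$ at level $J$, and to $T^{(j-1)}-T^{(j)}$ at level $j-1$. We obtain
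$$
\|T^{(0)}A-A'T^{(0)}\|\le4\delta+\sum_{j=1}^J2^{2-j}\cdot20\theta_j\le C\delta .
$$
The map $T^{(0)}$ has distortion at most $5\delta$, and $\|T^{(0)}V-V\|\le\zeta_0=4\delta$. So $T^{(0)}+(V-T^{(0)}V)V^\dagger$ fixes $V$ and has distortion at most $20\delta$. Applying (B2) to it with $P=VV^\dagger$ yields a unitary $U$ with $UV=V$ and $\|U-T^{(0)}\|\le C\delta$. Thus $\|UA-A'U\|\le C\delta$. ∎

*Proof of Lemma 1.* Identify $\mathbb C^D$ with $\mathbb R^{2D}$, and fix $A$. For $j\le J$, draw an $n_j\times2D$ matrix $G_j$ as in (P3), with $n_j=\lceil C(k+J)/\theta_j^2\rceil$. Call an index $i$ *good* if, for all $j$ and all level-$j$ intervals $I$,
$$
\big|\|G_jz\|-\|z\|\big|\le\tfrac13\theta_j\|z\|\qquad\text{for all }z\in\operatorname{ran}(\Pi_IV_i).
$$
Apply (P3) with $t^2=10J$. Each of the at most $2/\delta$ intervals fails with probability at most $\delta^4$. Each bound $\|G_j\|\le3\sqrt{D/k}$ also fails with probability at most $\delta^4$. By Markov's inequality, some realization satisfies all the norm bounds and has at most $\delta^2m$ indices that are not good. Fix one such realization for each $A$.

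For each $j$, fix a $\xi/3$-net of the $n_j\times2D$ matrices of operator norm at most $3\sqrt{D/k}$. The *label* of $A$ consists of the ranks of its level-$J$ projectors and, for every interval $I$ of every level $j$, a net point nearest to $G_j\Pi_I$. Put $\ell=\log(eD/k)$. By (P2), the logarithm of the number of labels is at most
$$
2^J\log(D+1)+C(\ell+J)\sum_{j\le J}2^jn_jD\le C(k+J)(\ell+J)D/\delta^2 ,
$$
because $\sum_j2^j\theta_j^{-2}\le C\delta^{-2}$.

Suppose $A$ and $A'$ share a label. Then $\|G_j\Pi_I-G'_j\Pi'_I\|\le2\xi/3$. If $i$ is good for both, the numbers $a=\|\Pi_IV_iv\|$ and $a'=\|\Pi'_IV_iv\|$ satisfy
$$
|a-a'|\le\tfrac13\theta_j(a+a')+\tfrac23\xi\|v\| ,
$$
which implies (B1). Lemma 3 and the invariance of $F_i$ then give $|F_i(A)-F_i(A')|\le C\delta$. At most $2\delta^2m$ indices remain, and for them the difference is at most $2$. Each label class therefore has diameter at most $C\delta$ in $\mathbb R^m$.

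For $\sqrt{k/D}\le u<1$, choose $\delta$ to be a small multiple of $u$. Then $J\le C\ell$, and we may take $\Psi_k(u)=CkD\ell^2/u^2$. For smaller $u$, (P2) allows $\Psi_k(u)=D^2\log(3/u)$. For $u\ge1$, take $\Psi_k(u)=0$. The first two ranges contribute at most $C\sqrt{kD}\,\ell^2$ and $C\sqrt{kD\ell}$ to the integral. ∎

## Appendix C: Proof of Theorem 1

Let $(\bar p,\bar\epsilon)$ be either $(p,\epsilon)$ or $(r',\eta)$. In both cases, every admissible displacement $\tau=\rho'-\rho_i$ satisfies $\|\tau\|_{\bar p}\le\bar\epsilon$. Let $q$ be conjugate to $\bar p$, and set $\gamma=\frac12+\frac1q-\frac1r$.

Since $\tau\succeq-\rho_i$, the negative part $\tau_-$ has rank at most $k$. Since $\tau$ is traceless, $\|\tau\|_1=2\|\tau_-\|_1\le2k^{1/q}\bar\epsilon$. Each $g_i$ is an infimum of the linear functions $y_i\mathrm{Tr}(A\tau)$, so
$$
|g_i(A)-g_i(A')|\le\bar\epsilon\,\min\big\{\|A-A'\|_q,\ 2k^{1/q}\|A-A'\|\big\}.\tag{C1}
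$$

Separating the $k$ eigenvalues of largest modulus, write $A=A_0+k^{-1/r}A_1$ with $A_0\in\mathcal T_k$ and $\|A_1\|\le1$. Replace $A_0$ by a point $B\in\mathcal T_k$ of a $u$-net in the $q$-norm. By (C1), this changes each $g_i$ by at most $\bar\epsilon u$.

For fixed $B$, the function $A_1\mapsto g_i(B+k^{-1/r}A_1)$ is Lipschitz in operator norm with constant $\Lambda=2\bar\epsilon k^{1/q-1/r}$. It is invariant under the unitaries that fix $\operatorname{ran}\rho_i+\operatorname{ran}B$ pointwise, because they preserve both $K_i$ and $B$. Lemma 1 thus applies with $k'=\min\{2k,D\}$. At radius $2u$, the set $\{(g_i(A))_i:A\in\mathcal A_r\}$ has log-covering number at most
$$
\log\mathcal N\big(\mathcal T_k,\|\cdot\|_q,u/(2\bar\epsilon)\big)+\Psi_{k'}(u/\Lambda).
$$
By (P1) and Lemmas 1 and 2,
$$
\mathcal E\le C\bar\epsilon\sqrt{\frac Dm}\,\Big[\Big(\sum_{j=0}^{\lfloor\log_2k\rfloor}2^{j\gamma/2}\Big)^2+k^\gamma\log^2\frac{eD}k\Big].
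$$
The choice $(r',\eta)$ has $\gamma=1/2$ and gives the first bound. The choice $(p,\epsilon)$ has $\gamma=3/2-1/p-1/r$ and gives the second. ∎

## Appendix D: Proofs of Proposition 1 and Theorem 2

Write $\langle\cdot\rangle$ for the expectation in the state $\psi$, and put $G(t)=\langle(H+t)^{-1}\rangle$.

### 1. Proof of Proposition 1

The set of density matrices is compact and convex. By the minimax theorem, the minimum equals
$$
\sup_{Y\succeq0}\big[\lambda_{\min}(H-Y)+\mathrm{Tr}\,Y(\rho-s)\big]=\sup_{\kappa\ge0}\ \sup_{0\preceq Y\preceq H+\kappa}\big[\mathrm{Tr}\,Y(\rho-s)-\kappa\big].
$$
For fixed $\kappa$, the supremum of $\mathrm{Tr}\,Y(\rho-s)$ is the sum of the positive eigenvalues of
$$
(H+\kappa)^{1/2}\rho(H+\kappa)^{1/2}-s(H+\kappa).
$$
There is at most one such eigenvalue. For $a>0$, there is one of size at least $sa$ exactly when
$$
\Big\langle\frac{H+\kappa}{sa+s(H+\kappa)}\Big\rangle\ge1,\qquad\text{that is,}\qquad aG(a+\kappa)\le1-s .
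$$
Set $t=a+\kappa$. The minimum is then the larger of $0$ and the supremum of $(1+s)a-t$ over $t>0$ and $0<a\le\min\{t,(1-s)/G(t)\}$. Taking the largest $a$ gives the stated expression. That expression is nonnegative, as is seen by letting $t\to0$. ∎

### 2. A Lipschitz Representation

Let $e(H)=\langle H\rangle-\min_{\rho'\succeq\rho-s}\mathrm{Tr}(H\rho')$. Let $\omega(x)=|\sin(\frac\pi2\log_2x)|$ on $[1/4,1]$, and $\omega(x)=0$ elsewhere. Then $\sum_{l\le2}\omega(x/2^l)^2=1$ for $0<x\le2$. For integers $l\le2$ and $n\ge0$, define
$$
\varphi_{l,n}(x)=x\,\omega(x/2^l)\,(1-x/2^l)^{n/2}
$$
on $[2^{l-2},2^l]$, and $\varphi_{l,n}(x)=0$ on the rest of $\mathbb R$.

Since $\omega(x)\le C|1-x|$, the function $\varphi_{l,n}$ is $L_n$-Lipschitz and takes values in $[0,2^lL_n]$. Here $L_n=C(n+1)(3/4)^{n/2}$, which is summable. Let $\Phi(H)\in\ell_2$ have coordinates $\mu=\langle H\rangle$ and $a_{l,n}=\|\varphi_{l,n}(H)\psi\|$.

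**Lemma 4.** *Let $0<s\le1/8$. If $H$ and $H'$ have least eigenvalue $0$ and norm at most $2$, then*
$$
|e(H)-e(H')|\le71\,s\,\|\Phi(H)-\Phi(H')\|_2 .
$$

*Proof.* For $t>0$, put
$$
u=\Big\langle\frac H{H+t}\Big\rangle,\qquad v=\Big\langle\frac{H^2}{(H+t)^2}\Big\rangle,\qquad Q=\Big\langle\frac{H^2}{H+t}\Big\rangle,\qquad z=tu=\mu-Q .
$$
Then $G=(1-u)/t$. Proposition 1 gives $e(H)=\inf_{t>0}E(t)$, where $E=\max\{E_1,E_2\}$ and
$$
E_1=\mu-st,\qquad E_2=\mu+t-\frac{1-s^2}G=s^2(\mu+t)+(1-s^2)\Big(Q-\frac{z^2}{t-z}\Big).
$$
Direct computation shows that $E_1\ge E_2$ exactly when $u\ge s$, and that
$$
\frac{dE_2}{dt}=s^2-(1-s^2)\frac{v-u^2}{(1-u)^2}\le s^2.\tag{D1}
$$
This derivative is negative when $u\le s$ and $v>3s^2$. The functions $u$ and $v$ decrease to $0$, and $E_1$ is decreasing. Hence $E$ is non-increasing on the initial interval where $v>3s^2$. The infimum may therefore be restricted to points $t_0$ with $v(t_0)\le3s^2$.

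Fix such a $t_0$. Let $\Delta=\|\Phi(H)-\Phi(H')\|_2$ and $t=t_0+\Delta/s$. Primes mark quantities computed from $H'$. We have $v(t)\le3s^2$ and $\Delta\le st$. Also, using (D1),
$$
E'_1(t)\le E_1(t_0),\qquad E_2(t)\le E_2(t_0)+s\Delta .\tag{D2}
$$

It remains to compare $E_2(t)$ with $E'_2(t)$. Summing a geometric series gives, for $0\le x\le2$,
$$
\frac{x^2}{x+t}=\sum_{l,n}\beta_{l,n}\varphi_{l,n}(x)^2,\qquad\beta_{l,n}=\frac{(2^l)^n}{(t+2^l)^{n+1}} .
$$
Thus $Q=\sum\beta_{l,n}a_{l,n}^2$. On the support of $\varphi_{l,n}$ we have $\beta_{l,n}\le1/(x+t)$. Consequently $\beta_{l,n}\le1/t$ and $\sum\beta_{l,n}^2a_{l,n}^2\le v(t)$. Using $|a^2-a'^2|\le2a|a-a'|+|a-a'|^2$ and the Cauchy–Schwarz inequality,
$$
|Q-Q'|\le2\Delta\sqrt{v(t)}+\Delta^2/t\le5s\Delta .
$$
It follows that $|z-z'|\le2\Delta$. Since $z\le t\sqrt{v(t)}$, both $z$ and $z'$ lie in $[0,4st]\subset[0,t/2]$. On $[0,4st]$, the function $z^2/(t-z)$ has derivative at most $32s$. Hence
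$$
|E_2(t)-E'_2(t)|\le s^2\Delta+5s\Delta+64s\Delta\le70s\Delta .
$$
With (D2), this gives $e(H')\le E(t_0)+71s\Delta$. Take the infimum over $t_0$, and then exchange $H$ and $H'$. ∎

The next lemma rests on the classical representation of the Euclidean norm as a Gaussian average.

**Lemma 5.** *Let $\psi_1,\dots,\psi_m$ be unit vectors. The vectors $(\|(B+\kappa)\psi_i\|)_{i\le m}$, with $B$ Hermitian, $\kappa\in\mathbb R$ and $\|B\|_2^2+\kappa^2\le R^2$, form a set of Rademacher complexity at most $6R/\sqrt m$.*

*Proof.* Use real inner products on $\mathbb C^D\cong\mathbb R^{2D}$, and let $\chi$ be a standard Gaussian vector. Put $w_\chi=(B\chi,\kappa)$ and $z_i=(\psi_i,\langle\chi,\psi_i\rangle)$. Then
$$
\|(B+\kappa)\psi_i\|=\sqrt{\pi/2}\ \mathbb E_\chi|\langle w_\chi,z_i\rangle|,\qquad\mathbb E_\chi\|w_\chi\|^2\le2R^2 .
$$
Let $Z=\sup_{\|w\|\le1}\big|\sum_i\sigma_i|\langle w,z_i\rangle|\big|$, which does not depend on $(B,\kappa)$. By the Cauchy–Schwarz inequality,
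$$
\sum_i\sigma_i\|(B+\kappa)\psi_i\|\le\sqrt{\pi/2}\ \mathbb E_\chi\big[\|w_\chi\|Z\big]\le\sqrt\pi\,R\,(\mathbb E_\chi Z^2)^{1/2}.
$$
By (P5), $\mathbb E_{\chi,\boldsymbol\sigma}Z^2\le4\sum_i\mathbb E_\chi\|z_i\|^2=8m$. Jensen's inequality completes the proof. ∎

### 3. Proof of Theorem 2

Split the data by label, and replace $A$ by $-A$ on the negatively labeled part. At the cost of a constant factor, we may thus assume that all $y_i=1$. Take $s=\epsilon$ for $p=\infty$ and $s=\epsilon/2$ for $p=1$. With $\lambda=\lambda_{\min}(A)$, we have $g_i(A)=-e(A-\lambda)$, evaluated at $\psi_i$.

By Lemma 4 and (P4), the complexity of $(g_i)$ over any subset of $\mathcal A_r$ is at most $Cs$ times the sum of the complexities of the coordinates of $\Phi$. The coordinate $\mu=\langle A\rangle-\lambda$ contributes at most $\mathrm{RC}+1/\sqrt m$, which is controlled by (3).

For the other coordinates, write $\varphi_{l,n}(A-\lambda)=B+\kappa$ with $\kappa=\varphi_{l,n}(-\lambda)$. If $\lambda_1,\dots,\lambda_D$ are the eigenvalues of $A$, those of $B$ have modulus at most $L_n\min\{|\lambda_a|,2^l\}$. By Lemma 5, coordinate $(l,n)$ contributes at most $CL_nM_l/\sqrt m$, where
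$$
M_l=2^l+\sup_{A\in\mathcal A_r}\Big(\sum_a\min\{\lambda_a^2,4^l\}\Big)^{1/2}\le2^l+
\begin{cases}2^{l(1-r/2)},&r\le2,\\ \min\{D^{1/2-1/r},\,2^l\sqrt D\},&r\ge2 .\end{cases}
$$
Summing over $n$ and $l\le2$ settles the cases $r<2$ and $r=\infty$. For $r=2$, we also use the trivial bound $2^lL_n$ on each contribution. The total is then at most
$$
\frac C{\sqrt m}\sum_{l\le2}\min\{1,\,2^l\sqrt D,\,2^l\sqrt m\}\le\frac{C\log(e\min\{D,m\})}{\sqrt m}.
$$

Now let $2<r<\infty$, and put $j_0=\lceil-(\log_2D)/r\rceil$. Partition $\mathcal A_r$ according to the least integer $j\ge j_0$ with $|\lambda|\le2^j$, and consider one part. The scales with $l\le j_0+3$ or $|l-j|\le3$ satisfy $\sum_lM_l\le CD^{1/2-1/r}$.

At every other scale, either $|\lambda|\le2^{l-4}$ or $|\lambda|>2^{l+3}$. In both cases, $\lambda_a-\lambda\in[2^{l-2},2^l]$ implies $|\lambda_a|\ge2^{l-3}$. At most $2^{-r(l-3)}$ eigenvalues are that large. Applying Lemma 5 with $\kappa=0$, we may replace $M_l$ by $8\cdot2^{(l-3)(1-r/2)}$. Over $l>j_0+3$, these terms sum to at most $C_rD^{1/2-1/r}$.

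There are at most $1+\log_2D$ parts, and $|g_i|\le2s$. By the bounded differences inequality, the complexity of their union exceeds the largest individual complexity by at most $Cs\sqrt{\log(1+\log_2D)/m}$. This is at most $C_rsD^{1/2-1/r}/\sqrt m$. ∎

## Appendix E: Proof of Theorem 3

### 1. Part (a)

On pure states, the $(1,\epsilon)$-attack is the $(\infty,\epsilon/2)$-attack, so we may assume $p>1$. Choose $0<w\le1/4$ and an integer $N$, depending only on $p$, with $(2w)^p+N^{1-p}\le w/100$. For $p=\infty$, take $w=1/4$ and $N=1$.

***Step 1: A single state.*** Let $\psi=\sqrt{1-w}\,e+\sqrt w\,e'$ with $e,e'$ orthonormal, and let $\rho=\psi\psi^\dagger$. Let $0\preceq H\preceq2$ satisfy $He=2e$ and $He'=xe'$. Suppose that $H$ vanishes on an $N$-dimensional subspace orthogonal to $e$ and $e'$. Define $\Gamma$ by
$$
\min_{\|\rho'-\rho\|_p\le\epsilon}\mathrm{Tr}(H\rho')=\langle H\rangle-2\epsilon+\Gamma .
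$$
We claim that
$$
\Gamma\ge\epsilon w/2\ \text{ if }x=1,\qquad0\le\Gamma\le\epsilon w/50\ \text{ if }x\in\{0,2\}.\tag{E1}
$$

The operator $Y=H\rho H/\langle H\rangle$ satisfies $0\preceq Y\preceq H$, and $\rho'\succeq\rho-\epsilon$. Hence
$$
\mathrm{Tr}(H\rho')\ge\mathrm{Tr}\,Y(\rho-\epsilon)=\langle H\rangle-\epsilon\langle H^2\rangle/\langle H\rangle .
$$
The last ratio is always at most $2$. For $x=1$ it equals $(4-3w)/(2-w)\le2-w/2$. This proves both lower bounds in (E1).

For the upper bound, let $s=\epsilon(1-w/100)$, and let $\pi$ be the maximally mixed state on the $N$-dimensional subspace. Take
$$
\tau=s(\pi-\rho)\ \text{ if }x=2,\qquad\tau=s\big(2w\,e'e'^\dagger+(1-2w)\pi-ee^\dagger\big)\ \text{ if }x=0 .
$$
In both cases $\mathrm{Tr}\,\tau=0$, $\|\tau\|_p\le s(1+w/100)\le\epsilon$ and $\mathrm{Tr}(H\tau)=-2s$. For $x=2$, $\rho+\tau$ is a mixture of states. For $x=0$, its block on the span of $e,e'$ has positive diagonal and determinant $ws(1-2w-2s)\ge0$. So $\rho+\tau$ is admissible, and (E1) follows.

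***Step 2: Finite $r$.*** Let $m=D-N-1$. For orthonormal $e_0,\dots,e_m$, take the states $\psi_j=\sqrt{1-w}\,e_0+\sqrt w\,e_j$, $1\le j\le m$, all with label $+1$.

Given $\boldsymbol\sigma$, let $H$ equal $2$ on $e_0$, $(1+\sigma_j)/2$ on $e_j$, and $0$ on the remaining $N$ dimensions. Then $A=\alpha(2H-1)$ lies in $\mathcal A_r$ for $\alpha=(3^r+m+N)^{-1/r}$. Up to an additive constant independent of $\boldsymbol\sigma$, we have $h_j(A)=\alpha(w\sigma_j+2\Gamma_j)$. By (E1),
$$
\mathrm{ARC}\ge\alpha w\,(1+\epsilon/2-\epsilon/50).
$$
The matrix $\sum_j\sigma_j\rho_j$ differs from $w\sum_j\sigma_je_je_j^\dagger$ by a matrix of expected trace norm at most $2\sqrt m$. Therefore
$$
\mathrm{RC}=\tfrac1m\mathbb E\Big\|\sum_j\sigma_j\rho_j\Big\|_{r'}\le w\,m^{-1/r}+2m^{-1/2}.
$$
Since $r>2$ and $\alpha m^{1/r}\to1$, for large $D$ the difference is at least $\epsilon w\,m^{-1/r}/4$. As $m\ge D/2$, this is the claim.

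***Step 3: $r=\infty$.*** Let $n=D-2N-2$ and $m=2n$, and fix orthonormal $e_+,e_-,e_1,\dots,e_n$. For each $j\le n$, take the two states $\sqrt{1-w}\,e_\pm+\sqrt w\,e_j$, with labels $\pm1$ and Rademacher signs $\sigma_j^\pm$.

Let $A$ equal $+1$ on $e_+$ and on $N$ spare dimensions, and $-1$ on $e_-$ and on the other $N$. Let $Ae_j=x_je_j$, where $x_j=\sigma_j^+$ if the two signs differ, $x_j=0$ if both are $+1$, and $x_j=1$ if both are $-1$.

Step 1 with $H=1\pm A$ shows that the two margins equal $1-w-2\epsilon\pm wx_j+\Gamma_j^\pm$. The constant term contributes zero in expectation. The remaining contribution of pair $j$ is at least:

- $2w-\epsilon w/50$ if the signs differ;
- $\epsilon w$ if both signs are $+1$;
- $-\epsilon w/25$ if both signs are $-1$.

Thus $\mathrm{ARC}\ge\frac w2(1+\epsilon/5)$. As in Step 2, $\mathrm{RC}\le\frac w2+2/\sqrt n$. For large $D$, the difference is at least $\epsilon w/20$ and $m\ge D$. This proves (a).

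### 2. Parts (b) and (c)

Put $s=\epsilon/2$. Mixing $\rho_i$ with any state at weight $s$ is admissible for every $p$. We use the Khintchine bound $\mathbb E|\sigma_1+\dots+\sigma_n|\ge\sqrt{n/2}$. All labels are $+1$.

For (b), repeat one pure state $m$ times, so that $\mathrm{RC}=\frac1m\mathbb E|\sum_i\sigma_i|$. We have $\|A\|_2\le1$, and mixing with an orthogonal state gives
$$
-1\le h_i(A)\le\sqrt{(1-s)^2+s^2}\le1-s/2 .
$$
Hence $\mathrm{ARC}\le(1-s/4)\,\mathrm{RC}$, which proves (b).

For (c), repeat each basis state $m/D$ times, and let $\alpha_j$ be the sum of the signs attached to the $j$-th state. Then $m\,\mathrm{RC}=\sum_j\mathbb E|\alpha_j|\ge\sqrt{mD/2}$. Let $\lambda=\lambda_{\min}(A)$. Mixing with an eigenvector for $\lambda$ gives $\lambda\le h_i(A)\le1-s+s\lambda$, so $|h_i(A)-s\lambda|\le1-s$. Hence $\mathrm{ARC}\le(1-s)\,\mathrm{RC}+s/\sqrt m$, which proves (c). ∎

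## Appendix F: Proof of Theorem 4

### 1. Upper Bound

A difference of pure states has rank at most $2$, so $|g_i(A)-g_i(A')|\le2\eta\|A-A'\|$. Apply (P1) and Lemma 2 with $k=D$ and $q=\infty$, for which $\gamma=1/2-1/r$. The squared sum in Lemma 2 is at most $C_r\max\{1,D^\gamma\}$ when $r\ne2$, and at most $C\log^2(eD)$ when $r=2$.

### 2. Lower Bound

We encode sign patterns by nearly orthogonal vectors, an idea used for lower bounds in [16, 17]. Let $n=\lfloor D/2\rfloor$ and $M=\lfloor n/64\rfloor$. Put $k=1$ if $r\le2$, and $k=n$ otherwise.

For $j\le k$ and $S\subset[M]$, draw independent uniform unit vectors $u_{j,S}$ in the real span of $e_{n+1},\dots,e_{2n}$. With probability at least $1-2k4^Me^{-n/32}$, which tends to $1$,
$$
|\langle u_{j,S},u_{j,S'}\rangle|\le1/4\qquad\text{for all }j\text{ and all }S\ne S'.\tag{F1}
$$
For $\boldsymbol\sigma\in\{\pm1\}^{k\times M}$, let $S_j=\{a:\sigma_{ja}=-1\}$ and $W_{\boldsymbol\sigma}=\sum_ju_{j,S_j}e_j^\dagger$. A matrix with at most $n$ independent uniform unit columns in $\mathbb R^n$ has expected norm at most $C$ [12, Theorem 4.6.1]. By Markov's inequality, we can fix the vectors so that (F1) holds and $\|W_{\boldsymbol\sigma}\|\le C_0$ for at least three quarters of all $\boldsymbol\sigma$, with $C_0$ absolute.

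The input space consists of $m=kM$ finite clusters in $\mathbb R$, each of diameter at most $\epsilon$, separated by more than $\epsilon$. Cluster $(j,a)$ contains one training point, which has label $+1$ and is embedded as $e_j$. For each $S\ni a$, it also contains a point embedded as $\cos\theta\,e_j+\sin\theta\,u_{j,S}$. Then $\sin\theta\le\eta\le4\sin\theta$.

With probability at least $1/4$, we have $\|W_{\boldsymbol\sigma}\|\le C_0$ and at least half of the signs are negative. On this event, take
$$
A=-\alpha(W_{\boldsymbol\sigma}+W_{\boldsymbol\sigma}^\dagger)\in\mathcal A_r,\qquad\alpha=(2k)^{-1/r}/C_0 .
$$
Otherwise, take $A=0$.

On the event, the clean outputs are $0$, and the perturbation indexed by $S$ has output $-\alpha\sin(2\theta)\langle u_{j,S},u_{j,S_j}\rangle$. If $\sigma_{ja}=-1$, the adversary can choose $S=S_j$, so the margin is $-\alpha\sin2\theta$. If $\sigma_{ja}=1$, this choice is unavailable, and by (F1) the margin is at least $-\frac14\alpha\sin2\theta$. Hence $\mathrm{ARC}\ge c\,k^{-1/r}\sin\theta$.

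The clean sample repeats each of $k$ orthogonal states $M$ times, which gives $\mathrm{RC}\le k^{-1/r}/\sqrt M$ for our choice of $k$. For $D\ge D_0(\theta)$, we conclude that
$$
\mathrm{ARC}-\mathrm{RC}\ge c\,\eta\,k^{-1/r}=c\,\eta\,k^{1/2-1/r}\sqrt{M/m},
$$
which is the stated bound. ∎
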